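# RECEPTIVE FIELDS IN LOCALISED APPROXIMATION BY NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

Suppose that a network, whose neurons evaluate a compactly supported function of $d<s$ linear forms, approximates a bump of width $1/n$ in $L^p([-1,1]^s)$. We ask on how small a part of the cube its neurons can be active. For $d\geqslant2$ the least measure has order $n^{-s}$, as for splines. For $d=1$ and polynomially bounded output it is $n^{-o(1)}$ if $p\leqslant s$ and $n^{-(p-s)/(p-1)+o(1)}$ if $p>s$, however many neurons are used. We also show that the number of neurons needed to reach the order $n^{-s}$ is governed by the Kakeya conjecture.

## 1. Introduction

Much of the theory of networks with one hidden layer concerns the number of neurons needed for a given accuracy. Chui, Li and Mhaskar [**2, 3**] added a requirement modelled on splines. If $[-1,1]^s$ is cut into $n^s$ subcubes, a target supported on a few of them should be served by a proportionally small subnetwork, so that a local change of the target calls only for local retraining. Hahm and Hong [**8**] carried this requirement over to generalised translation networks, in which a neuron is a function of $d$ linear forms. The orders they state are the same for all $d<s$.

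Splines are local in a second sense: the basis functions that serve one subcube vanish on the distant ones. A neuron with $d<s$ cannot do this. For example, take a target supported on one subsquare of $[-1,1]^2$, and neurons $\phi(\mathbf a\cdot\mathbf x+b)$ with $\phi$ compactly supported. A neuron that is active on the whole subsquare is active on a strip of area at least $c/n$, although the subsquare has area $4/n^2$. One can instead use many thin strips. Davies [**5**] proved that a plane set can be covered by lines without increasing its measure, and Falconer [**6**] proved the analogue in higher dimensions. The neurons, however, must add up to the target as well as cover its support. This leads to the following question.

*How small can one make the set on which the subnetwork for a single subcube has an active neuron?*

We know of no earlier estimate for this set. The closest results are qualitative. Finite sums of ridge functions cannot be exactly localised [**2, 11, 17**], although they approximate compactly supported continuous functions uniformly on $\mathbb R^s$ [**9, 11**]. The sharp rates of Geuchen, Salanevich, Schavemaker and Voigtlaender [**7**] count neurons, and there $d$ enters only through an exponent $1/(s-d)$. The action of a subnetwork far from its subcube is also left unestimated in the proof of [**8**, Theorem 3.1], where a network controlled on $[-1,1]^s$ is evaluated at $n\mathbf x-\mathbf k$. We use no estimate from [**3**] or [**8**].

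In this paper we show that the answer changes abruptly between $d=1$ and $d=2$, and we find its exponent in both cases.

## 2. Preliminaries

Throughout, $1\leqslant d<s$, $1\leqslant p\leqslant\infty$ and $Q:=[-1,1]^s$. We write $|E|$ for the Lebesgue measure of $E$ in the appropriate dimension, and $p'$ for the conjugate exponent of $p$.

The activation function $\phi:\mathbb R^d\to[0,\infty)$ is Lipschitz, and $\{\phi>0\}$ is nonempty, bounded and convex. A network with $N$ neurons is an expression

$$P(\mathbf x)=\sum_{k=1}^N a_k\phi(A_k\mathbf x+\mathbf b_k),\tag{2.1}$$

with real $d\times s$ matrices $A_k$, vectors $\mathbf b_k\in\mathbb R^d$ and real numbers $a_k$. Its *receptive field*, and the measure of that field in the cube, are

$$R(P):=\bigcup_{k=1}^N\{\mathbf x\in\mathbb R^s:\phi(A_k\mathbf x+\mathbf b_k)\ne0\},\qquad \rho(P):=|R(P)\cap Q|.$$

Fix a nonzero Lipschitz function $F$ on $\mathbb R^s$ supported in $Q$, and put $F_n(\mathbf x):=F(n\mathbf x)$. Fix also $0<\eta<1/2$ and $\alpha>0$. We consider the conditions

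$$\|F_n-P\|_{L^p(Q)}\leqslant\eta\|F_n\|_{L^p(Q)},\tag{2.2}$$

$$|P(\mathbf x)|\leqslant n^\alpha,\qquad\mathbf x\in\mathbb R^s,\tag{2.3}$$

and define

$$\widetilde\rho_{\phi;n,p,s}(F):=\inf\{\rho(P):P\text{ satisfies (2.2) and (2.3)}\}.$$

If $F_n$ is normalised in the usual Sobolev space $W^{1,p}$, then (2.2) asks for an error of order $1/n$, as in [**3, 8**]. Condition (2.3) concerns only the output. No bound is imposed on the number of neurons or on the weights.

A $\delta$-tube of slope $\mathbf v\in\mathbb R^l$ is a set

$$\{(\mathbf z,\tau)\in\mathbb R^l\times(-1,1):|\mathbf z-\mathbf b-\tau\mathbf v|_\infty<\delta\},\qquad \mathbf b\in\mathbb R^l.$$

We use the Kakeya conjecture in $\mathbb R^{l+1}$ in its single-scale form.

**K($l+1$).** *For every $\varepsilon>0$ there is $c>0$ such that, for $0<\delta<1$, every open set $E$ containing a $\delta$-tube of each slope in $[-1,1]^l$ has $|E|\geqslant c\delta^\varepsilon$.*

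One may assume that all $\mathbf b$ lie in $[0,1]^l$. Indeed, periodising $E$ in $\mathbf z$ modulo $\mathbb Z^l$ and restricting to $|\mathbf z|_\infty<3$ multiplies its measure by at most $6^l$. K(2) is due to Córdoba [**4**]. K(3) follows from the theorem of Wang and Zahl [**16**, Theorem 1.2], by which $|\bigcup T|\geqslant c_\varepsilon\delta^\varepsilon\sum|T|$ for $\delta$-tubes in a ball of $\mathbb R^3$ with $\delta$-separated directions. A proof of the Hausdorff dimension form of the conjecture in $\mathbb R^4$ is given in the preprint [**12**], which we do not use.

The letters $c,C$ denote positive constants. They may depend on the data fixed above and on auxiliary exponents and test functions, but not on $n$ or on the network.

We shall slice $\mathbb R^s$ by affine $l$-planes $\Pi$. Let $\nu$ be the suitably normalised motion invariant measure on them. Let $\mathcal P_a$ be the set of planes that meet the ball $B_a$ of radius $a$ about the origin. Then $\nu(\mathcal P_a)=ca^{s-l}$, and for $G\geqslant0$,

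$$\int_{\mathcal P_a}\Big(\int_\Pi G\Big)d\nu=\int_{\mathbb R^s}G\,\pi_a,\qquad \pi_a=1\text{ on }B_a,\qquad\pi_a(\mathbf x)\leqslant C(a/|\mathbf x|)^{s-l}.\tag{2.4}$$

Here $\pi_a(\mathbf x)$ is the probability that a random $l$-plane through $\mathbf x$ meets $B_a$.

## 3. Main Results

Put

$$\kappa(p):=\begin{cases}0&\text{if }1\leqslant p\leqslant s,\\ (p-s)/(p-1)&\text{if }s<p<\infty,\\ 1&\text{if }p=\infty.\end{cases}$$

**Theorem 3.1.** *Let $d=1$ and $\gamma>\kappa(p)$. For all large $n$,*

$$n^{-\gamma}\leqslant\widetilde\rho_{\phi;n,p,s}(F)\leqslant Cn^{-\kappa(p)}.$$

*The lower bound remains true if each neuron has its own compactly supported Lipschitz activation function.*

Thus, for $p\leqslant s$, an ordinary network that serves a subcube of volume $Cn^{-s}$ must be active on a set of measure $n^{-o(1)}$.

**Remark.** The assumptions on $\phi$ hold for continuous tensor product B-splines, for $(1-|\mathbf y|^2)_+$, and for the smooth bump equal to $\exp(-1/(1-|\mathbf y|^2))$ on the unit ball.

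**Theorem 3.2.** *Let $d\geqslant2$. For every continuous $f$ on $\mathbb R^s$ supported in $Q$ and every $\varepsilon>0$, there is a network $P$ with*

$$\|f-P\|_{L^\infty(\mathbb R^s)}\leqslant\varepsilon,\qquad|(R(P)\cap Q)\setminus\operatorname{supp}f|\leqslant\varepsilon.$$

*Moreover, for all large $n$,*

$$cn^{-s}\leqslant\widetilde\rho_{\phi;n,p,s}(F)\leqslant Cn^{-s},$$

*and the upper bound is attained with at most $\exp(Cn^{s/(d-1)})$ neurons.*

Neurons of two variables therefore give the localisation of splines, up to a set of arbitrarily small measure, in every dimension $s$. The next theorem concerns the price.

**Theorem 3.3.** (a) *Assume* K($d+1$), *which holds for $d=1,2$. Let $b,\varepsilon>0$. For all large $n$, every network with at most $n^b$ neurons that satisfies (2.2) has*

$$\rho(P)\geqslant n^{-d-\varepsilon}.$$

(b) *Suppose that* K($l+1$) *fails for some $l$. Then there is $d$ such that, with $s=d+1$ and for infinitely many $n$, some network with at most $n^C$ neurons satisfies (2.2), (2.3) and $\rho(P)\leqslant Cn^{-s}$.*

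So for $d=2$ the order $n^{-s}$ requires superpolynomially many neurons. The same assertion for all $d<s$ is equivalent to the validity of K($l+1$) for all $l$.

We do not determine the exact number of neurons needed in Theorem 3.2, and we do not know whether (2.3) can be dropped from Theorem 3.1.

## 4. Proofs

The lower bound in Theorem 3.1 rests on one observation: when $d=1$, an even singular integral multiplies each neuron by a constant, and so preserves the receptive field. We exploit this in the plane.

A *ridge sum* is a finite sum $u(\mathbf x)=\sum_kg_k(\theta_k\cdot\mathbf x)$ on $\mathbb R^2$, where $\theta_k\ne0$ and the $g_k$ are Lipschitz with compact support. Its receptive field is $S=\bigcup_k\{g_k(\theta_k\cdot\mathbf x)\neq0\}$. A *multiplier* is an even smooth function $m$ on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $0$.

By [**14**, Chapters II and III], the Fourier multiplier operator $T_m$ is bounded on $L^q(\mathbb R^2)$ for $1<q<\infty$. It has the form

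$$T_mu=c_mu+\mathrm{p.v.}\,K_m*u,$$

where $K_m$ is smooth off the origin and homogeneous of degree $-2$. This formula makes sense for ridge sums, because $|\mathbf x|^{-2}$ is integrable at infinity over a strip. We have

$$T_mu(\mathbf x)=\sum_km(\theta_k)g_k(\theta_k\cdot\mathbf x).\tag{4.1}$$

To check this for $g(x_1)$, apply $T_m$ to $g(x_1)e^{-tx_2^2}$ and let $t\to0$, using $\widehat g\in L^1$ on the Fourier side. In particular, $T_mu=0$ outside $S$.

Let $U:=[-14,14]\times[2,3]$ and $U':=[-15,15]\times[1,4]$.

**Lemma 4.1.** *Let $1<q<\infty$ and let $J\geqslant1$ be an integer. If $u$ is a ridge sum with $|u|\leqslant M$ on $\mathbb R^2$ and $\varepsilon:=|S\cap U'|\leqslant1/16$, then*

$$\int_U|T_mu|\leqslant C\|m\|\big(\varepsilon^{1/q'}\|u\|_{L^q(U')}+\varepsilon^JM\big).$$

*Here $\|m\|$ is a $C^L$ norm on the unit circle, and $C,L$ depend only on $q,J$.*

PROOF: We may assume that $\|m\|=1$ and $\varepsilon>0$. Write $T_mu=v+h$ with $v=T_m(u1_{U'})$, so that $\|v\|_q\leqslant C\|u\|_{L^q(U')}$. Within distance $1/2$ of $U$,

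$$h(\mathbf x)=\int_{\mathbb R^2\setminus U'}K_m(\mathbf x-\mathbf y)u(\mathbf y)\,d\mathbf y,$$

so the derivatives of $h$ of order $2J$ are bounded there by $CM$.

Tile the plane by squares of area $2\varepsilon$, and let $I$ be one that meets $U$. On $I$, the function $h$ is within $CM\varepsilon^J$ of a polynomial of degree less than $2J$. Also $h=-v$ on $I\setminus S$, which is at least half of $I$. For polynomials of bounded degree, the $L^q$ norm on a square is at most a constant times the $L^q$ norm on any subset of half its measure. Hence

$$\|h\|_{L^q(I)}\leqslant C\|v\|_{L^q(I)}+CM\varepsilon^J|I|^{1/q}.$$

Summing $q$th powers gives $\|T_mu\|_{L^q(U)}\leqslant C\|u\|_{L^q(U')}+CM\varepsilon^J$. Since $T_mu$ vanishes outside $S$, Hölder's inequality finishes the proof. ∎

We next use a decomposition into angular sectors, of the kind familiar from [**4**].

**Lemma 4.2.** *Let $1<q<\infty$, $J\geqslant3$ and $\psi=\Delta^J\chi$, where $\Delta$ is the Laplacian and $\chi$ is smooth and supported in the unit disc. Let $r\geqslant5$ be an integer, let $0<\delta\leqslant1/16$, and let $u$ be a ridge sum with $|u|\leqslant M$. Put*

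$$A:=\{r\leqslant|\mathbf x|\leqslant5r\},\qquad\varepsilon:=r^{-2}|S\cap A|.$$

*Then*

$$\Big|\int u\psi\Big|\leqslant Cr\varepsilon^{1/q'}\Big(r^{-2}\int_A|u|^q\Big)^{1/q}+Cr\delta^JM+\int W|u|,\tag{4.2}$$

*where $W\geqslant0$ satisfies*

$$W(\mathbf x)\leqslant\frac{C}{(1+|\mathbf x|)(1+|\mathbf x|/r)^{J}},\qquad W\leqslant\frac{C\varepsilon}\delta,\qquad\int_{|\mathbf x|=t}W\leqslant\frac{C\varepsilon}\delta\quad(t>0).\tag{4.3}$$

*The constants depend only on $q,J,\chi$.*

PROOF: Choose $\beta\in C_c^\infty(-\pi,\pi)$ with $\sum_{j\in\mathbb Z}\beta(\cdot-j\pi)=1$. Put

$$m_0(\xi):=\beta\big(r\arctan(\xi_2/\xi_1)\big),\qquad E_0:=[-15,15]\times[r,4r].$$

Note that $m_0$ vanishes unless $r|\xi_2|\leqslant4|\xi_1|$. For $0\leqslant j<r$, let $m_j$ and $E_j$ be the rotations of $m_0$ and $E_0$ through $j\pi/r$. Then $\sum m_j=1$, and the $E_j$ lie in $A$ and have bounded overlap. Thus

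$$\int u\psi=\sum_jI_j,\qquad I_j:=\int\psi\,T_{m_j}u,$$

and the numbers $\varepsilon_j:=|S\cap E_j|/r$ satisfy $\sum\varepsilon_j\leqslant Cr\varepsilon$.

*Sectors with $\varepsilon_j\leqslant\delta$.* After a rotation, we may take $j=0$. The terms of $u$ that depend on $x_1$ can be written with $\theta_k=(1,b_k/r)$, and the others do not contribute to $I_0$. In the variables $\mathbf z=(x_1,x_2/r)$, the function $u$ becomes a ridge sum $\widetilde u$, these terms become $g_k(z_1+b_kz_2)$, and $E_0$ becomes $U'$.

Put $\Psi_b(y):=\int\psi(y-bt/r,t)\,dt$, which vanishes for $|y|\geqslant2$ when $|b|\leqslant5$. Take $\zeta\in C_c^\infty(2,3)$ with $\int\zeta=1$. Then

$$\int\psi(\mathbf x)g_k(\theta_k\cdot\mathbf x)\,d\mathbf x=\int_{\mathbb R} g_k\Psi_{b_k}=\int\zeta(z_2)\,(g_k\Psi_{b_k})(z_1+b_kz_2)\,d\mathbf z.$$

Therefore

$$I_0=\int_U\sum_kG(\mathbf z,b_k)\,g_k(z_1+b_kz_2)\,d\mathbf z,\qquad G(\mathbf z,b):=m_0(1,b/r)\,\zeta(z_2)\,\Psi_b(z_1+bz_2).$$

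The function $G$ vanishes for $|b|\geqslant4$, and each of its derivatives in $b$ is bounded independently of $r$ and $\mathbf z$. Take $\omega\in C_c^\infty(-5,5)$ equal to $1$ on $[-4,4]$. A Fourier series in $b$ gives

$$G(\mathbf z,b)=\sum_{\ell\in\mathbb Z}G_\ell(\mathbf z)\,\omega(b)e^{i\pi\ell b/5},\qquad b\in\mathbb R,$$

where $\sup|G_\ell|$ decays faster than any power of $|\ell|$, uniformly in $r$.

Define multipliers $\mu_\ell$ by $\mu_\ell(1,b)=\omega(b)e^{i\pi\ell b/5}$. Their norms grow polynomially in $\ell$, and (4.1) gives $I_0=\sum_\ell\int_UG_\ell\,T_{\mu_\ell}\widetilde u$. By Lemma 4.1,

$$|I_j|\leqslant C\varepsilon_j^{1/q'}\Big(r^{-1}\int_{E_j}|u|^q\Big)^{1/q}+C\delta^JM.$$

Summing over these $j$ with Hölder's inequality gives the first two terms of (4.2).

*Sectors with $\varepsilon_j>\delta$.* There are at most $Cr\varepsilon/\delta$ of these. Put $\psi_j:=T_{m_j}\psi$. The function $\widehat\psi$ is a Schwartz function vanishing to order $2J$ at the origin. Hence, in the variables $(\xi_1,r\xi_2)$, the derivatives of $m_0\widehat\psi$ up to order $2J$ have $L^1$ norms bounded independently of $r$. It follows that

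$$|\psi_0(\mathbf x)|\leqslant Cr^{-1}(1+|x_1|+|x_2|/r)^{-2J}.$$

With $\mathbf e_j=(\cos(j\pi/r),\sin(j\pi/r))$ we therefore have, since $J\geqslant3$,

$$|\psi_j(\mathbf x)|\leqslant Cr^{-1}(1+|\mathbf e_j\cdot\mathbf x|)^{-2}(1+|\mathbf x|/r)^{-J-1}.$$

By (4.1) and the Fourier slice formula, $I_j=\int u\psi_j$. Let $W$ be the sum of $|\psi_j|$ over the present sectors. Each $|\psi_j|$, and its integral over any circle about the origin, is at most $C/r$. This gives the last two bounds in (4.3). The first follows from

$$\frac1r\sum_{j=0}^{r-1}(1+|\mathbf e_j\cdot\mathbf x|)^{-2}\leqslant C\Big(\frac1{1+|\mathbf x|}+\frac1r\Big).\qquad∎$$

For the constructions, we say that a function has *size* $\Lambda\geqslant2$ if it is $\Lambda$-Lipschitz and vanishes outside the ball of radius $\Lambda$. It then also has every larger size. Part (i) below is a quantitative form of the approximation on the whole space found in [**9, 11**].

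**Lemma 4.3.** (i) *If $h:\mathbb R^s\to\mathbb R$ has size $\Lambda$, there are at most $\Lambda^C$ unit vectors $\theta_i$ and univariate functions $h_i$ of size $\Lambda^C$ such that $|h(\mathbf x)-\sum h_i(\theta_i\cdot\mathbf x)|\leqslant1/\Lambda$ on $\mathbb R^s$.*

(ii) *If $g:\mathbb R^d\to\mathbb R$ has size $\Lambda$, it is uniformly within $1/\Lambda$ of a linear combination of at most $\Lambda^C$ translated dilates of $\phi$, each vanishing outside the $1$-neighbourhood of $\operatorname{supp}g$.*

PROOF: (i) Mollify $h$ at scale $\Lambda^{-2}/2$, which changes it by at most $1/(2\Lambda)$. Let $\sigma$ be the uniform probability measure on the sphere. Fourier inversion in polar coordinates gives

$$h(\mathbf x)=\int h_\theta(\theta\cdot\mathbf x)\,d\sigma(\theta),\qquad h_\theta(t):=c_s\int_{\mathbb R}\widehat h(\tau\theta)|\tau|^{s-1}e^{i\tau t}\,d\tau.\tag{4.4}$$

For some $B\leqslant\Lambda^C$, the real function $h_\theta(t)$ is $B$-Lipschitz in $(\theta,t)$, and two integrations by parts give

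$$|h_\theta(t)|\leqslant B(1+|t|)^{-2}.\tag{4.5}$$

Let $X\geqslant1$. Split the sphere into at most $CX^{3s}$ sets $\Omega_i$ of diameter at most $X^{-3}$, and choose $\theta_i\in\Omega_i$. We compare $h_\theta(\theta\cdot\mathbf x)$ with $h_{\theta_i}(\theta_i\cdot\mathbf x)$ for $\theta\in\Omega_i$. If $|\mathbf x|\leqslant X^2$, they differ by at most $CB/X$. If $|\mathbf x|>X^2$, both have modulus at most $B/X^2$ unless $|\theta\cdot\mathbf x|\leqslant2|\mathbf x|/X$, and this band of directions has measure at most $C/X$.

Hence $\sum\sigma(\Omega_i)h_{\theta_i}(\theta_i\cdot\mathbf x)$ is uniformly within $CB/X$ of $h$. This remains true if each $h_{\theta_i}$ is cut off smoothly between $|t|=X$ and $|t|=2X$. Take $X$ to be a large multiple of $B\Lambda$.

(ii) Put $\phi_a:=a^{-d}\phi(\cdot/a)/\int\phi$ with $a=c\Lambda^{-2}$ and $c$ small. Then $|g-g*\phi_a|\leqslant1/(2\Lambda)$. The integrand of $\int g(\mathbf z)\phi_a(\mathbf y-\mathbf z)\,d\mathbf z$ has size $\Lambda^C$, uniformly in $\mathbf y$. A Riemann sum with a sufficiently fine mesh $\Lambda^{-C}$ is the required combination. ∎

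PROOF OF THEOREM 3.1: We dilate by $n$, so that the target is $F$ and the cube is $nQ$.

*The upper bound.* If $p\leqslant s$, it is enough that some network satisfies (2.2) and (2.3), and Lemma 4.3 provides one. If $p=\infty$, Lemma 4.3 provides one network for all $n$. Its receptive field is a fixed finite union of slabs, which occupies a fraction $O(1/n)$ of $nQ$.

Let $s<p<\infty$. Choose $h\in C_c^\infty$ with $\|F-h\|_p\leqslant\eta\|F\|_p/4$, and use (4.4). Let $g_\theta$ be $h_\theta$ cut off smoothly between $|t|=X$ and $|t|=2X$. By (4.5),

$$\Big|h(\mathbf x)-\int g_\theta(\theta\cdot\mathbf x)\,d\sigma\Big|\leqslant CX^{-1/2}\int(1+|\theta\cdot\mathbf x|)^{-3/2}d\sigma\leqslant\frac{CX^{-1/2}}{1+|\mathbf x|}.$$

Since $p>s$, we can fix $X$ so that this has $L^p(\mathbb R^s)$ norm at most $\eta\|F\|_p/4$.

As in [**1**], replace the integral by the average over $N$ independent random directions. The variable $g_\theta(\theta\cdot\mathbf x)$ is bounded, and is nonzero with probability at most $C/(1+|\mathbf x|)$. Rosenthal's inequality [**13**] states that

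$$\mathbb E\Big|\sum Z_i\Big|^p\leqslant C\sum\mathbb E|Z_i|^p+C\Big(\sum\mathbb EZ_i^2\Big)^{p/2}$$

for independent centred $Z_i$ and $p\geqslant2$. So the expected $p$th power of the sampling error in $L^p(nQ)$ is at most

$$CN^{1-p}n^{s-1}+CN^{-p/2}\big(n^{s-p/2}+\log n\big).$$

Take $N=\lceil Kn^{(s-1)/(p-1)}\rceil$. The first term is as small as we wish if $K$ is large. The second tends to $0$, because

$$s-\frac p2-\frac{p(s-1)}{2(p-1)}=-\frac{(p-2)(p-s)}{2(p-1)}<0.$$

Fix a sample with error at most $\eta\|F\|_p/4$, and apply Lemma 4.3(ii) to each $g_{\theta_i}$ with sufficiently high accuracy. The resulting network is bounded independently of $n$. Its receptive field lies in $N$ slabs of bounded width, which occupy a fraction at most $CN/n\leqslant Cn^{-\kappa(p)}$ of $nQ$.

*The lower bound.* Suppose that it fails for infinitely many $n$. For these $n$ we obtain dilated networks $u_n$, with receptive fields $S_n$, such that

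$$\|F-u_n\|_{L^p(nQ)}\leqslant\eta\|F\|_p,\qquad|u_n|\leqslant n^\alpha,\qquad|S_n\cap nQ|\leqslant n^{s-\gamma}.$$

The last condition excludes nonzero constant neurons.

We first pass to a plane, using (2.4) with $l=2$ and $a=\sqrt s$. If $p<\infty$, the quantity

$$D(\Pi):=\|F\|^p_{L^p(\Pi)}-\|F-u_n\|^p_{L^p(\Pi\cap nQ)}$$

is bounded above by a constant, and its integral over $\mathcal P_a$ is at least $(1-\eta^p)\|F\|_p^p$. So $D(\Pi)\geqslant c$ on a set of planes of measure at least $c$. If $p=\infty$, we use instead the planes that meet $\{|F|>\eta'\|F\|_\infty\}$, where $2\eta<\eta'<1$.

By (2.4) and Markov's inequality, one of these planes, $\Pi_n$, also satisfies

$$\big\|(1+|\mathbf x|)^{(s-2)/p}u_n\big\|_{L^p(\Pi_n\cap nQ)}\leqslant C,\qquad\int_{\Pi_n\cap nQ\cap S_n}(1+|\mathbf x|)^{s-2}\leqslant Cn^{s-\gamma}.\tag{4.6}$$

Discarding a null set of planes, we may assume that $u_n$ restricts to a ridge sum on $\Pi_n$. Identify $\Pi_n$ isometrically with $\mathbb R^2$, taking its point nearest to $0$ as origin.

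Along a subsequence, the restrictions of $F$ converge uniformly to a compactly supported function $F_*$, and $u_n1_{\Pi_n\cap nQ}$ converges weak-star to a limit $G$. Here $G\in L^p(\mathbb R^2)$ if $p>1$, and $G$ is a finite measure if $p=1$. By lower semicontinuity of the norm,

$$\|F_*-G\|_p<\|F_*\|_p\quad(p<\infty),\qquad\|F_*-G\|_\infty<\tfrac12\|F_*\|_\infty\quad(p=\infty).$$

Thus $G\ne0$ in the first case and $G$ is not constant in the second. In neither case is $G$ a polynomial.

Choose $0<b<1$ with $\gamma':=\gamma-(s+1)b>\kappa(p)$, and an integer $J\geqslant3$ with $bJ>1+\alpha$. We shall prove that

$$\int_{\mathbb R^2} u_n\,\Delta^J\chi\to0\tag{4.7}$$

for every smooth $\chi$ supported in a disc of radius $1$. Then $\Delta^JG=0$, so the tempered distribution $G$ is a polynomial, which is a contradiction.

Move the origin to the centre of that disc. For large $n$, (4.6) still holds on $\{|\mathbf x|\leqslant n/2\}$, with other constants. Apply Lemma 4.2 with

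$$r=\lceil n^{1-b}\rceil,\qquad\delta=n^{-b},\qquad M=n^\alpha.$$

By (4.6), $\varepsilon\leqslant Cr^{-s}n^{s-\gamma}$. Hence $\varepsilon\leqslant\varepsilon/\delta\leqslant Cn^{-\gamma'}$.

For a suitable $q$, the first term of (4.2) tends to $0$.

- If $1<p<\infty$, take $q=p$. Since $\int_A|u_n|^p\leqslant Cr^{2-s}$, the term is at most $C\big(n^{-\gamma'}r^{(p-s)/(p-1)}\big)^{1/p'}$.
- If $p=\infty$, the term is at most $Cn^{1-\gamma'/q'}$. Since $\gamma'>1$, a large $q$ suffices.
- If $p=1$, the term is at most $Cr^{1-s/q}n^{\alpha/q'}$. Since $s\geqslant2$, any $q$ close enough to $1$ suffices.

The second term of (4.2), and the part of the third coming from $|\mathbf x|>n/2$, are both $O(n^{1+\alpha-bJ})$.

It remains to estimate $\int_{|\mathbf x|\leqslant n/2}W|u_n|$. For $p=1$, it is at most $C\sup W\leqslant Cn^{-\gamma'}$. For $p>1$, Hölder's inequality, (4.6) and (4.3) bound its $p'$th power by

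$$C\int_{|\mathbf x|\leqslant n/2}W^{p'}(1+|\mathbf x|)^{-(s-2)(p'-1)}\,d\mathbf x\leqslant Cn^{-\gamma'}\int_0^n(1+t)^{-(s-1)(p'-1)}dt\leqslant Cn^{\kappa(p)-\gamma'}\log n.$$

This tends to $0$, which proves (4.7). ∎

We turn to $d\geqslant2$. The idea is to let $d-1$ variables of each neuron control its support, and to use the remaining variable to correct the values. A *cylinder* is a set $Z=\{\mathbf x:|L\mathbf x|_\infty\leqslant1\}$, where $L:\mathbb R^s\to\mathbb R^{d-1}$ is affine. We write $3Z:=\{\mathbf x:|L\mathbf x|_\infty\leqslant3\}$.

**Lemma 4.4.** *Let $d\geqslant2$ and let $f$ have size $\Lambda$. Suppose that $\operatorname{supp}f$ is covered by at most $\Lambda$ cylinders $Z_j$ whose maps $L_j$ are $\Lambda$-Lipschitz. Then there is a network $P$ with at most $\Lambda^C$ neurons such that*

$$\|f-P\|_{L^\infty(\mathbb R^s)}\leqslant1/\Lambda,\qquad R(P)\subset\bigcup_j3Z_j.$$

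PROOF: Put $\chi(\mathbf y):=\min\{1,(3-2|\mathbf y|_\infty)_+\}$ and $v(\mathbf x):=\sum_j\chi(L_j\mathbf x)$. Then $0\leqslant v\leqslant\Lambda$, and $v\geqslant1$ on $\operatorname{supp}f$. So $f=vh$, where $h:=f/\max\{v,1\}$ has size $\Lambda^C$.

Approximate $h$ within $\Lambda^{-3}$ by Lemma 4.3(i). Then $f$ is uniformly within $\Lambda^{-2}$ of

$$\sum_{i,j}\chi(L_j\mathbf x)\,h_i(\theta_i\cdot\mathbf x).$$

Each of these at most $\Lambda^C$ terms is a function of size $\Lambda^C$ on $\mathbb R^d$, composed with the affine map $\mathbf x\mapsto(L_j\mathbf x,\theta_i\cdot\mathbf x)$. Apply Lemma 4.3(ii) to each, with total error at most $\Lambda^{-2}$. The neurons that replace the term $(i,j)$ vanish where $|L_j\mathbf x|_\infty>5/2$. ∎

The next lemma is a quantitative form of the covering theorems of Davies and Falconer [**5, 6**]. Its digit construction is adapted from the Kakeya sets of Keich [**10**].

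**Lemma 4.5.** *Let $d\geqslant2$, and let $n,q$ be positive integers. The cube $[-1/n,1/n]^s$ is covered by at most $e^{Cnq}$ cylinders $Z_j$, with $e^{Cnq}$-Lipschitz maps, such that*

$$\Big|\Big([-2,2]^s\cap\bigcup_j3Z_j\Big)\setminus[-C/n,C/n]^s\Big|\leqslant C(nq)^{1-d}.$$

PROOF: Write $\mathbf x=(y_1,\dots,y_{d-1},\mathbf t)$, with $\mathbf t\in\mathbb R^k$ and $k=s-d+1$. Put $m:=4knq$ and $K:=1+4k$.

Let $\mathbf w_0,\dots,\mathbf w_m$ be a walk in $\mathbb R^k$ with steps of length $1/q$. It goes from $0$ straight out to each of the $2k$ points at distance $n$ on the coordinate axes, returning to $0$ each time. Define

$$\lambda_j(\mathbf t):=1+\frac j{nq}-\mathbf w_j\cdot\mathbf t,\qquad H_e(\mathbf t):=\sum_{j=1}^me_j2^{-j}\lambda_j(\mathbf t),\quad e\in\{-1,1\}^m.$$

Note that $\lambda_0=1$ and $\lambda_m=K$. For all choices of $e^1,\dots,e^{d-1}\in\{-1,1\}^m$, take the cylinder

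$$|ny_i-H_{e^i}(\mathbf t)|\leqslant K2^{-m},\qquad1\leqslant i\leqslant d-1.$$

The number of cylinders and their Lipschitz constants are as claimed.

Let $|\mathbf t|_\infty\leqslant1/n$ and $|y|\leqslant1/n$. Then $\lambda_j(\mathbf t)$ is nondecreasing in $j$. Put $r_0:=ny$ and $r_j:=r_{j-1}-e_j2^{-j}\lambda_j(\mathbf t)$, where $e_j=1$ if $r_{j-1}\geqslant0$ and $e_j=-1$ otherwise. By induction, $|r_j|\leqslant2^{-j}\lambda_j(\mathbf t)$. The case $j=m$ shows that the cylinders cover the cube.

If $|\mathbf t|_\infty\leqslant K/n$, then $|\lambda_j(\mathbf t)|\leqslant2K$ for all $j$. Over such $\mathbf t$, the tripled cylinders have $|y_i|\leqslant5K/n$.

Finally, let $K/n<|\mathbf t|_\infty\leqslant2$. Then $\lambda_j(\mathbf t)\leqslant0$ at one of the outer turning points of the walk. Let $j$ be the first index with $\lambda_j(\mathbf t)\leqslant0$, so that $j\leqslant m-nq$. Consecutive values of $\lambda$ differ by at most $3/q$, and therefore

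$$\sum_{i>j}2^{-i}|\lambda_i(\mathbf t)|\leqslant\frac3q\sum_{i>j}2^{-i}(1+i-j)\leqslant\frac{9\cdot2^{-j}}q.$$

Group the vectors $e$ by their first $j$ entries. In the tripled cylinders over $\mathbf t$, each $ny_i$ then lies in a union of $2^j$ intervals of length $18\cdot2^{-j}/q+6K2^{-m}$. Their total length is at most $C/q$. So the section over $\mathbf t$ has measure at most $C(nq)^{1-d}$, and we integrate in $\mathbf t$. ∎

PROOF OF THEOREM 3.2: The function $f$ is a uniform limit of Lipschitz functions supported in $\operatorname{supp}f$, so we may assume that it is Lipschitz. Cut $Q$ into $n^s$ equal subcubes, and apply a translate of Lemma 4.5 to each subcube that meets $\operatorname{supp}f$. Inside $Q$, the tripled cylinders lie in the $C/n$-neighbourhood of $\operatorname{supp}f$, apart from a set of measure $Cn^s(nq)^{1-d}$. Choose first $n$ and then $q$ large, and apply Lemma 4.4 with $\Lambda$ large. This proves the first assertion.

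For $F_n$, use Lemma 4.5 once, with $q=\lceil n^{s/(d-1)-1}\rceil$, and then Lemma 4.4 with $\Lambda=e^{Cnq}$. For large $n$ the network satisfies (2.2) and (2.3). It has $\rho(P)\leqslant Cn^{-s}$ and the stated number of neurons.

Conversely, $P$ vanishes outside $R(P)$. So (2.2) gives $\|F_n\|_{L^p(Q\setminus R(P))}\leqslant\frac12\|F_n\|_{L^p(Q)}$. Since $F$ is continuous and nonzero, it follows, for every $d$, that

$$|R(P)\cap[-1/n,1/n]^s|\geqslant cn^{-s}.\tag{4.8}$$

This gives the lower bound. ∎

The last proof uses the projective map $(\mathbf y,t)\mapsto(\mathbf y/t,1/t)$, which exchanges the positions and slopes of lines. It is the standard link between the Nikodym and Kakeya problems; see Tao [**15**].

PROOF OF THEOREM 3.3: (a) Put $S:=R(P)$, $a:=\sqrt s/n$ and $t_1:=1/(6\sqrt s)$, and let $H:=\{t_1/2\leqslant|\mathbf x|\leqslant1\}$. Use (2.4) with $l=d+1$. The quantity $|S\cap B_a\cap\Pi|$ is at most $Cn^{-d-1}$, and by (4.8) its mean over $\mathcal P_a$ is at least $cn^{-d-1}$. The mean of $|S\cap H\cap\Pi|$ is at most $C\rho(P)$. So some $\Pi$ satisfies

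$$|S\cap B_a\cap\Pi|\geqslant cn^{-d-1},\qquad|S\cap H\cap\Pi|\leqslant C\rho(P).$$

In $\Pi\cong\mathbb R^{d+1}$, the set on which a neuron is active is open, convex and invariant under translation in some direction. Sort the neurons by the coordinate of largest modulus of that direction. One of the $d+1$ classes still covers measure $cn^{-d-1}$ of $B_a\cap\Pi$. Choose coordinates $(\mathbf y,t)$ in which its directions are $(\mathbf v_k,1)$, with $|\mathbf v_k|_\infty\leqslant1$.

By Fubini's theorem, we may place the origin in $B_a$ so that the sections of these sets at $t=0$, intersected with $[-2a,2a]^d$, have a union of measure at least $cn^{-d}$. Call these convex sets $Y_k$.

Put $\delta:=n^{-b-2}$. By convexity, the points of $Y_k$ within sup-distance $\delta$ of its complement have measure at most $C\delta n^{1-d}$. There are at most $n^b$ sets $Y_k$. Hence, for large $n$, the set $Y$ of points whose open $\delta$-cube lies in some $Y_k$ has $|Y|\geqslant cn^{-d}$.

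For each $\mathbf y\in Y$ there is $k$ such that $S\cap H\cap\Pi$ contains

$$\{(\mathbf y'+t\mathbf v_k,t):|\mathbf y'-\mathbf y|_\infty<\delta,\ t_1<t<3t_1\}.$$

The projective map has bounded Jacobian here, and sends these points to $(\mathbf v_k+\tau\mathbf y',\tau)$ with $2\sqrt s<\tau<6\sqrt s$. After a translation in $\tau$, we obtain an open set $E$, with $|E|\leqslant C\rho(P)$, that contains a $\delta$-tube of every slope in $Y$.

A random translate of $Y$ by a vector of $[-2,2]^d$ contains a given point of $[-1,1]^d$ with probability $4^{-d}|Y|$. So some $Cn^d\log n$ translates cover a $\delta/2$-net of $[-1,1]^d$. The shear $(\mathbf z,\tau)\mapsto(\mathbf z+\tau\mathbf w,\tau)$ preserves measure and adds $\mathbf w$ to every slope. The union of the corresponding sheared copies of $E$ therefore contains a $\delta/2$-tube of every slope in $[-1,1]^d$. By K($d+1$),

$$\rho(P)\,n^d\log n\geqslant c\,\delta^{\varepsilon'}$$

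for any fixed $\varepsilon'>0$. Take $\varepsilon'<\varepsilon/(b+2)$.

(b) There is $\gamma>0$ such that, for arbitrarily small $\delta$, some open set $E\subset\mathbb R^{l+1}$ with $|E|\leqslant\delta^{2\gamma}$ contains a $\delta$-tube of each slope $\mathbf v\in[-1,1]^l$, with position $\mathbf b(\mathbf v)\in[0,1]^l$. Write $E_\tau$ for its sections. Fix an integer $J\geqslant3/\gamma$, and put

$$d:=2Jl+1,\qquad s:=d+1,\qquad n:=\lfloor\delta^{-\min\{\gamma,1/s\}}\rfloor.$$

Write the coordinates of $\mathbb R^s$ as $t_1,t_2$ together with blocks $\mathbf y_{ij}\in\mathbb R^l$, where $i=1,2$ and $1\leqslant j\leqslant J$. Let $\mu_1,\dots,\mu_J$ be independent and uniform on $[1,2]$. Let $(a_1,a_2)$ range over a $\delta/16$-net of $[-1,1]^2$, and let each $\mathbf v_{ij}$ range over a $\delta/8$-net of $[-1,1]^l$. The cylinders

$$\big|n\mathbf y_{ij}-\mathbf v_{ij}-\mu_j(nt_i-a_i)\mathbf b(\mathbf v_{ij})\big|_\infty\leqslant\delta/4\qquad\text{for all }i,j$$

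cover $[-1/n,1/n]^s$. Their number and their Lipschitz constants are at most $n^C$. Where $|t_1|,|t_2|\leqslant2/n$, the tripled cylinders lie in $[-8/n,8/n]^s$.

Fix $(a_1,a_2)$, and suppose that $2/n<|t_i|\leqslant1$. Put $T:=nt_i-a_i$ and $\tau_j:=1/(\mu_jT)$, so that $1<|T|\leqslant2n$ and $|\tau_j|<1$. In every tripled cylinder belonging to $(a_1,a_2)$ we have $n\tau_j\mathbf y_{ij}\in E_{\tau_j}$. Thus $\mathbf y_{ij}$ is confined to a set of measure at most $4^l|E_{\tau_j}|$. A change of variable gives

$$\mathbb E|E_{\tau_j}|\leqslant4|T|\,|E|\leqslant8\delta^\gamma.$$

Multiply these bounds over $j$, using independence, integrate over the other variables, and sum over the $C\delta^{-2}$ pairs $(a_1,a_2)$. The expected measure of the union of the tripled cylinders in $Q\setminus[-8/n,8/n]^s$ is then at most

$$C\delta^{\gamma J-2}\leqslant C\delta\leqslant Cn^{-s}.$$

Fix $\mu_1,\dots,\mu_J$ for which this bound holds, and apply Lemma 4.4 to $F_n$ with $\Lambda$ a large power of $n$. ∎
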